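# Marginal Matching Without Masks: When Locally Factored Models Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual data augmentation applies a learned dynamics model to unseen combinations of states and actions. For locally factored dynamics, its justification assumes a mask that names the parents of each variable at each state. We show that continuously differentiable dynamics need no mask, and we determine what the data must supply instead. Our main theorem is a characterization: a family of input marginals determines the output distribution of a $C^1$ map if and only if it covers the support of the map's Jacobian at every point. Suppose the true mechanism and the model each have at most $s$ parents at every state, with unrelated and unknown masks. Then matching marginals of order $2s$ preserves the entire distribution of the model's error, and $2s$ is optimal. If the new marginals are only bounded by $\kappa$ times the old ones, as in offline reinforcement learning, the required order rises to $\Theta(s^2)$, for every fixed $\kappa>1$. Neither order depends on the number of variables or local neighborhoods. We extend the upper bound to approximately sparse models and derive an offline policy guarantee that uses no structural knowledge beyond $s$.

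## 1 Introduction

An agent in a world with many objects sees few of their possible arrangements. It may still predict well in a new arrangement, because each object interacts with only a few others at a time. Pitis, Creager, Mandlekar and Garg [16] built MoCoDA on this observation. Their method samples a new distribution of states and actions that preserves the marginals of each parent set, and labels the samples with a masked dynamics model.

Their analysis requires the true mask. It also requires data for every parent configuration inside every local neighborhood, and there can be exponentially many neighborhoods. They suggest that a suitably regularized model might succeed without a mask, and leave this open.

There is a clear obstacle. Every variable may be a parent somewhere, and the mask may itself depend on the whole state. A model could therefore fit the data with the wrong mask and fail on a set that no low-order marginal detects. With piecewise linear dynamics this does happen, even with one parent per state. We prove that one continuous derivative rules it out.

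The paper makes three contributions.

**A.** We characterize exactly when marginal matching preserves the output distribution of a $C^1$ map (Theorem 1). This gives generalization without masks, including for dynamics with entangled regions or hard constraints.

**B.** We find the order of marginals needed when there are $s$ local parents (Theorems 2 and 3). Here $P$ is the training distribution and $Q$ is the new one.

| Condition on the marginals | Guarantee | Order needed |
|---|---|---|
| $Q$ matches $P$ | same error distribution | exactly $2s$ |
| $P$ has full support | same worst-case error on and off the data | exactly $2s$ |
| $Q\le\kappa P$, fixed $\kappa>1$ | risk grows by at most $\kappa$ | $\Theta(s^2)$ |

**C.** We show that approximate sparsity suffices, and we give a mask-free offline reinforcement learning (RL) guarantee under marginal coverage alone (Theorems 4 and 5).

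## 2 Preliminaries

### 2.1 Background

A state-action pair is a point $x\in\mathcal X=[0,1]^p$. For $T\subseteq[p]$, we write $x_T$ for its coordinates in $T$, and $P_T$ for the corresponding marginal of a distribution $P$. The *order* of this marginal is $|T|$. Inequalities between measures are setwise.

A *mechanism* is a map $f:\mathcal X\to\mathbb R^d$. It gives the next value of one state variable or, for stochastic dynamics, the parameters of its distribution. We write $g$ for a model of $f$.

**Local Factorization.** Following [15, 16], $f$ is *locally factored with $s$ parents* if $\mathcal X$ has a finite partition into neighborhoods $\mathcal L$ with the following property. Each $\mathcal L$ has a set $\mathrm{Pa}(\mathcal L)$ of at most $s$ coordinates, and $f(x)=f(y)$ whenever $x,y\in\mathcal L$ agree on $\mathrm{Pa}(\mathcal L)$. The neighborhoods may be arbitrary sets.

**Active Sets.** For a $C^1$ map $F$, let
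$$A_F(x)=\{i:\partial_iF(x)\ne0\}.$$
We call $F$ *$s$-sparse* if it is $C^1$ and $|A_F(x)|\le s$ everywhere. This condition makes no reference to a mask.

**Lemma 1.** *If $f$ is $C^1$ and locally factored, every active set of $f$ is contained in some parent set. In particular, a $C^1$ mechanism with $s$ parents is $s$-sparse.*

For example, let $f(x)=\sum_{j\ge2}b_j(x_1)h_j(x_j)$, with smooth factors and disjointly supported $b_j$. This describes a gripper that engages one object at a time. It is $2$-sparse, although it can depend on all $p$ variables.

### 2.2 Related Work

**Generalization from Marginals.** Aaronson, Lee and Li [1] study targets and hypotheses that each use one fixed small set of features. They prove generalization when the two distributions agree on the union of those sets. For local factorization, that union may contain every variable. Nam et al. [13] consider regime-dependent sparse dynamics, assuming correctly learned mechanisms and coverage within each regime. They list the identification of such mechanisms from offline data as an open problem. Other extrapolation results assume an additive form or restricted cross-derivatives [6, 8, 12]. We derive a low-order expansion from local sparsity, and it holds for every loss. Uehara and Sun [17] prove offline guarantees under marginal coverage for known, global parent sets. Section 4.2 uses their pessimism argument.

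**Low-Order Structure.** The duality between matching marginals and low-degree expansions is standard for Boolean functions [5]. The two-variable equation $u_xu_y=0$ is known to force dependence on a single variable [7]. Lemma 2 treats the corresponding equation in every dimension.

**Query Complexity.** The peeling step in Lemma 4 adapts the classical quadratic bound for unambiguous DNFs (see [9]). Balodis et al. [3] showed that bound to be nearly tight, and Pabbaraju [14] showed it to be tight. Those separations give containment of marginal supports, but not a constant density ratio. Our lower bound combines Pabbaraju's construction with the pointer technique of [10, 11], and adds a mixture argument that brings the ratio arbitrarily close to one. Its conversion to a smooth function follows the idea of Ben-David, Hatami and Tal [4].

## 3 Generalization Properties of Models with Unknown Masks

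### 3.1 Matched Marginals

**Theorem 1.** *Let $F:\mathcal X\to\mathbb R^d$ be $C^1$ and let $V\subseteq\mathbb R^d$ be open. Let $\mathcal K$ be a nonempty family of subsets of $[p]$ that is closed under taking subsets. The following are equivalent.*

1. *$A_F(x)\in\mathcal K$ whenever $F(x)\in V$.*
2. *If $P_T=Q_T$ for all $T\in\mathcal K$, then $P(F\in B)=Q(F\in B)$ for every Borel set $B\subseteq V$.*

*Sketch of Proof.* Composing $F$ with a smooth test function cannot enlarge its active sets. We show that if some partial derivatives are never all nonzero at the same point, the corresponding mixed difference vanishes on every box. The composition is then a sum of functions of the sets in $\mathcal K$. Appendix A gives the full proof. ∎

**Corollary 1.** *Let $f,g$ be $C^1$, and suppose $P_T=Q_T$ for all $|T|\le2s$.*

*(a) If $f$ and $g$ are $s$-sparse, the pair $(f(x),g(x))$ has the same distribution under $P$ and $Q$.*

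*(b) Suppose only that $\|f-g\|\le\eta$ wherever $f$ or $g$ has more than $s$ active variables. Then for every $\varepsilon\ge\eta$,*
$$Q(\|f-g\|>\varepsilon)=P(\|f-g\|>\varepsilon).$$

*Proof.* Let $\mathcal K$ consist of the sets of size at most $2s$. For (a), take $F=(f,g)$ and let $V$ be the whole space. For (b), take $F=f-g$ and $V=\{v:\|v\|>\eta\}$. ∎

Part (a) applies to any sparse model, however it was trained, even if $P$ and $Q$ have disjoint supports. Part (b) allows fully entangled regions, provided the model is accurate on them.

**Remark 3.1.** Suppose a $C^1$ model respects the true mask of a $C^1$ mechanism. Lemma 1 and Theorem 1, applied to $(f,g)$, show that it suffices to match the overall marginals of all parent sets. The stratification by neighborhood in [16, Appendix B.2] is then unnecessary. Rebalancing by rejection sampling is also safe: if $Q$ is matched and $Q'\le\kappa Q$, the risk under $Q'$ is at most $\kappa$ times the risk under $P$.

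Physical systems are often sparse only on feasible scenes, for instance because solid objects cannot overlap. To cover this case, let $z=(z_1,\dots,z_p)$ describe $p$ objects. Suppose $f(z;\tau)$ and $g(z;\tau)$ also take presence weights $\tau\in[0,1]^p$, such as multipliers on contact forces. Objects of weight zero are ignored, so $f(z;\mathbf 1_U)$ and $g(z;\mathbf 1_U)$ are measurable functions of $z_U$.

**Corollary 2.** *Suppose $f(z;\cdot)$ and $g(z;\cdot)$ are $s$-sparse for every feasible $z$. Then the distribution of $(f,g)(z;\mathbf 1)$ over random feasible scenes is determined by the marginals of at most $2s$ objects. Moreover, every feasible $z$ has a set $U$ of at most $2s$ objects with $(f,g)(z;\mathbf 1)=(f,g)(z;\mathbf 1_U)$.*

Thus a uniform error bound on sub-scenes with at most $2s$ objects holds, unchanged, for any number of objects.

### 3.2 Covered Marginals

A new policy will not reproduce the marginals of the data. We therefore consider weaker conditions.

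**Theorem 2.** *Let $f$ and $g$ be $s$-sparse.*

*(a) If $P_T$ has full support for all $|T|\le2s$, then*
$$\max_{\mathcal X}\|f-g\|=\max_{\operatorname{supp}P}\|f-g\|.$$

*(b) If $Q_T\le\kappa P_T$ for all $|T|\le s(s+1)$, then for every Borel loss $\psi\ge0$,*
$$\mathbb E_Q\,\psi(f,g)\le\kappa\,\mathbb E_P\,\psi(f,g).$$

*(c) If $(1-\eta)P_T\le Q_T\le(1+\eta)P_T$ for all $|T|\le2s$, the two distributions of $(f,g)$ are within total variation $C_s\eta$, where $C_s$ depends only on $s$.*

*Sketch of Proof.* Take a point whose active set is largest. Freezing those coordinates makes the map constant across the whole range of the others. It follows that any two largest active sets intersect, so reading one of them lowers the sparsity by one. Hence $s(s+1)/2$ adaptive reads determine the output. See Appendix B. ∎

### 3.3 The Orders Are Necessary

**Theorem 3.**

*(a) For every $s\ge1$, there are smooth $s$-sparse $f,g$ and distributions $P,Q$ with uniform marginals of order $2s-1$, such that $f=g$ under $P$ and $\mathbb E_Q(f-g)^2=2$.*

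*(b) For every $\kappa>1$ and all sufficiently large $s$, there are a dimension $p$, a $C^\infty$ locally factored $f$ with $s$ parents, and distributions $P,Q$ such that*
$$Q_T\le\kappa P_T\qquad\text{for all }|T|\le(1-1/\kappa)\,s^2/600,$$
*while $f=1$ under $P$ and $f=0$ under $Q$.*

*(c) For every even $p$, there are a Lipschitz, piecewise linear, locally factored $f$ with one parent, and distributions $P,Q$ with equal marginals of every order below $p/2$, such that $f=1$ under $P$ and $f=0$ under $Q$.*

*Sketch of Proof.* Parts (a) and (c) use parity constraints. For (b), $Q$ hides one mark in each row of an array, and $P$ has two components. The first accounts for all partial views that contain few marks. The second adds extra marks, which makes views with many marks exponentially more likely. That gain pays for hiding Pabbaraju's construction from the view. See Appendix C. ∎

In (b) and (c), the data cannot distinguish $f$ from the constant $1$. All three lower bounds therefore apply to every learning algorithm, even with unlimited noiseless data. By (b), allowing marginal probabilities to grow by one percent already raises the required order from linear to quadratic. By (c), Lipschitz continuity cannot replace $C^1$.

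## 4 Model-based Augmentation Without Masks

### 4.1 The Choice of Dynamics Model

Regularization gives only approximate sparsity. For a vector $v$, let $\mathrm{tail}_s(v)$ be the sum of its absolute entries after the $s$ largest are removed.

**Theorem 4.** *Let $f,g:\mathcal X\to[-1,1]$ be $C^2$, with all second partial derivatives bounded by $1$ in absolute value. Suppose $\mathrm{tail}_s(\nabla f)\le\eta$ and $\mathrm{tail}_s(\nabla g)\le\eta$ everywhere. If $Q_T\le\kappa P_T$ for all $|T|\le s(s+1)$, then*
$$\|f-g\|_{L^2(Q)}\le\sqrt\kappa\left(\|f-g\|_{L^2(P)}+196\,\eta^{2^{-s}}\right).$$

The proof is in Appendix D. The bound does not involve $p$. It identifies a regularizer of the kind suggested in [16], namely the tail of the model's gradient. This quantity must be controlled off the data too, but evaluating it needs neither labels nor a mask.

### 4.2 Offline RL

Let the first $k$ coordinates of $x$ be the state. Given $x$, the next-state variables are independent, and the $j$-th has distribution $\nu_{f_j(x)}$. Here $(\nu_\theta)_{\theta\in[-1,1]}$ is a known family on $[0,1]$ with mean $1/2+\theta/4$ that satisfies
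$$\mathrm{TV}\Big(\bigotimes_j\nu_{\theta_j},\bigotimes_j\nu_{\theta'_j}\Big)\le\lambda\|\theta-\theta'\|_2.$$
Each $f_j$ is unknown and $s$-sparse, with $|f_j|\le1$ and $|\partial_if_j|\le1$. We observe $n$ independent transitions with $x\sim P$.

The task has a known initial distribution, a known reward in $[0,1]$, and discount $\gamma$. Write $J(\pi)$ for the value of a policy and $d^\pi$ for its normalized discounted occupancy. Define
$$\kappa(\pi)=\inf\{\kappa:\ d^\pi_T\le\kappa P_T\text{ for all }|T|\le s(s+1)\}.$$

Fix $\varepsilon,\delta\in(0,1/2]$. Set $D=s(s+1)/2$, $q=\lceil1/\varepsilon\rceil$ and $b=(s+1)\varepsilon$.

**Step 1.** Let $\mathcal T$ be the decision trees of depth at most $D$ whose nodes split one coordinate into $q$ equal intervals, and whose leaves are multiples of $1/q$ in $[-1,1]$.

**Step 2.** For each $j$, regress $Y_j=4x'_j-2$ on $x$, where $x'$ is the next state. Keep the trees whose mean squared training error is within $2b^2$ of the minimum.

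**Step 3.** Choose $\hat\pi$ to maximize the worst-case value over models assembled from the kept trees. If the maximization is approximate, add its tolerance to the bound below.

**Theorem 5.** *There is a constant $C_s$ such that, if $n\ge C_s\varepsilon^{-D-2}\log\frac p{\varepsilon\delta}$, then with probability at least $1-\delta$, every policy $\pi$ satisfies*
$$J(\pi)-J(\hat\pi)\le\frac{4(s+1)\lambda\sqrt{k\,\kappa(\pi)}}{(1-\gamma)^2}\,\varepsilon .$$

The proof is in Appendix E. The coefficient $\kappa(\pi)$ can be small even when $d^\pi$ and $P$ have disjoint supports. The guarantee is statistical: we do not claim that Step 3 is efficient, or that the exponent of $\varepsilon$ is optimal.

## 5 Conclusion

For $C^1$ dynamics, local sparsity justifies marginal matching without knowledge of the mask. The order needed is $2s$ when marginals are matched and $\Theta(s^2)$ when they are only dominated.

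Differentiability is a substantive assumption. It forces the variables that switch an interaction on or off to count as parents during the switch. It excludes discontinuous dynamics, and Theorem 3(c) shows that some such restriction is unavoidable. Our results also assume that the state is already divided into variables. Extending them to learned representations, and finding the best exponent in Theorem 4, remain open.

## A Proof of Theorem 1

Neighborhoods are relative to the box under discussion, and derivatives on its boundary are one-sided.

### A.1 Monotone Boxes

Let $T=A_F(x)$ be nonempty. Choose a linear functional $\ell$ with $\ell(\partial_iF(x))\ne0$ for every $i\in T$. Freeze the coordinates outside $T$. By continuity, $\ell\circ F$ is strictly monotone in each remaining coordinate on every sufficiently small box around $x$. Call such a box *monotone*.

*Proof of Lemma 1.* Suppose $T=A_f(x)$ lies in no parent set. Place a grid with $N$ points per side in a monotone box. For each neighborhood $\mathcal L$, choose $i\in T\setminus\mathrm{Pa}(\mathcal L)$. Then $\mathcal L$ meets each grid line in direction $i$ at most once, so it contains at most a $1/N$ fraction of the grid. This is impossible when $N$ exceeds the number of neighborhoods. ∎

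### A.2 Mixed Differences

For a function $u$ on a nondegenerate box $B=\prod_{i=1}^m[a_i,b_i]$, let $\Delta u$ be the alternating sum of its values at the vertices, with sign $+$ at $(b_1,\dots,b_m)$.

**Lemma 2.** *If $m\ge1$, $u:B\to\mathbb R$ is $C^1$, and $\prod_{i=1}^m\partial_iu\equiv0$, then $\Delta u=0$.*

*Proof.* We prove a stronger statement. Put $G_m=\mathbb R\times(\mathbb R\setminus\{0\})^m$. Call a finite family of $C^1$ functions $u_j$ with real weights $\sigma_j$ *balanced* if
$$\sum_{j:\ (u_j(x),\nabla u_j(x))=w}\sigma_j=0\qquad\text{for all }x\in B,\ w\in G_m.$$
We claim that every balanced family satisfies $\sum_j\sigma_j\Delta u_j=0$. The lemma is the case of one function with weight $1$.

We use induction on $m$. For $m=0$, the box is a point and $G_0=\mathbb R$, so the claim follows by grouping equal values.

For $m\ge1$, write $x=(t,y)$ with $t\in[a_1,b_1]$, and let $H_j=(u_j,\nabla_yu_j)$. Fix $y_0$ and $w\in G_{m-1}$, and define
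$$\mu(t)=\sum_{j:\ H_j(t,y_0)=w}\sigma_j.$$
We show that $\mu$ is constant near any $t_0$.

*Isolating a subfamily.* Let $I=\{j:H_j(t_0,y_0)=w\}$. By continuity, there are an open ball $O\subseteq G_{m-1}$ around $w$ and a box neighborhood $W_1\times W_2$ of $(t_0,y_0)$ on which $H_j\in O$ exactly for $j\in I$. On this neighborhood, no member of $I$ shares its value and gradient with a nonmember. Hence the subfamily $I$ is balanced there.

*Its values do not move.* For $\varphi\in C^1(\mathbb R)$, on $W_1\times W_2$ we have
$$\partial_t\sum_{j\in I}\sigma_j\varphi(u_j)=\sum_{j\in I}\sigma_j\varphi'(u_j)\,\partial_tu_j=0.$$
To see the last equality, group the terms by $(u_j,\nabla u_j)$. A group with $\partial_tu_j=0$ contributes nothing. Every other group has its value and gradient in $G_m$, so its total weight is zero. Since $\varphi$ is arbitrary,
$$\sum_{j\in I}\sigma_j\delta_{u_j(t,y)}=\sum_{j\in I}\sigma_j\delta_{u_j(t_0,y)}\qquad(t\in W_1,\ y\in W_2).\tag{1}$$

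*Its $y$-gradients do not move.* Fix $t\in W_1$, and consider the functions $u_j(t,\cdot)$ and $u_j(t_0,\cdot)$ for $j\in I$. The set where two of them agree is closed, so its boundary is nowhere dense. Outside these finitely many boundaries, functions that agree at $y$ agree near $y$, and so have equal gradients. Thus (1) implies
$$\sum_{j\in I}\sigma_j\delta_{H_j(t,y)}=\sum_{j\in I}\sigma_j\delta_{H_j(t_0,y)}$$
for a dense set of $y\in W_2$. Integrating continuous test functions extends this identity to every $y\in W_2$. Taking the mass of $\{w\}$ at $y=y_0$ gives $\mu(t)=\mu(t_0)$.

Therefore $\mu(b_1)=\mu(a_1)$ for every $y_0$ and $w$. This says that the functions $u_j(b_1,\cdot)$ with weights $\sigma_j$, together with $u_j(a_1,\cdot)$ with weights $-\sigma_j$, form a balanced family in dimension $m-1$. The induction hypothesis gives $\sum_j\sigma_j\Delta u_j=0$. ∎

### A.3 The Equivalence

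Let $x^U$ be $x$ with its coordinates outside $U$ set to zero. By inclusion-exclusion, every function $u$ satisfies
$$u(x)=\sum_{T\subseteq[p]}u_T(x_T),\qquad u_T(x_T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}u(x^U).$$

*(1 implies 2.)* Let $u=\varphi\circ F$, where $\varphi$ is $C^1$ with compact support in $V$. By the chain rule, every active set of $u$ belongs to $\mathcal K$. If $T\notin\mathcal K$, no active set contains $T$, so $\prod_{i\in T}\partial_iu\equiv0$.

Now $u_T(x_T)$ is the mixed difference of $u$ over $\prod_{i\in T}[0,x_i]$. It vanishes by Lemma 2, or trivially if this box is degenerate. Hence
$$u(x)=\sum_{T\in\mathcal K}u_T(x_T).\tag{2}$$
It follows that $\mathbb E_P\varphi(F)=\mathbb E_Q\varphi(F)$. These test functions determine finite Borel measures on $V$.

*(2 implies 1.)* Suppose $F(x)\in V$ and $T=A_F(x)\notin\mathcal K$. Choose a monotone box inside $F^{-1}(V)$. Let $P$ and $Q$ be uniform on its even and odd vertices, respectively. Every member of $\mathcal K$ omits a coordinate of $T$, so all marginals in $\mathcal K$ agree. But $\ell\circ F$ has a unique maximizing vertex. The value of $F$ there has positive probability under exactly one of $P$ and $Q$. ∎

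If all active sets of $F$ lie in $\mathcal K$, then (2) holds for $u=\psi\circ F$ with *any* real function $\psi$. Indeed, at a fixed $x$ the identity involves finitely many values of $F$, and a smooth $\varphi$ can agree with $\psi$ on them.

*Proof of Corollary 2.* Apply this observation to $F=(f,g)(z;\cdot)$ at $\tau=\mathbf 1$:
$$\psi(F(\mathbf 1))=\sum_{|T|\le2s}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}\psi(F(\mathbf 1_U)).$$
Taking expectations for bounded Borel $\psi$ proves the first claim. For the second, let $\psi$ be the indicator of the value $F(\mathbf 1)$. Some term on the right must then be nonzero. ∎

## B Proof of Theorem 2

**Lemma 3.** *Let $F$ be $C^1$ on a box and let $V$ be open. Suppose $a\in F^{-1}(V)$ has an active set $S$ of largest size among the points of $F^{-1}(V)$. Then $F$ and $\partial_iF$, for $i\in S$, are constant on the slice $\{x:x_S=a_S\}$.*

*Proof.* Let $Z$ be the part of the slice where these functions take their values at $a$. It is nonempty and closed. On a small box around any point of $Z$, we have $F\in V$ and $S\subseteq A_F$. Maximality gives $A_F=S$ there, so $F$ depends only on $x_S$ on that box. Thus $Z$ is also open in the slice, which is connected. ∎

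A *decision tree of depth $D$* adaptively reads the exact values of at most $D$ coordinates and outputs a function of what it read. All its rules are Borel.

**Lemma 4.** *Every $s$-sparse map $F$ is computed by a decision tree of depth $s(s+1)/2$.*

*Proof.* We proceed in rounds $r=s,\dots,1$. The current *fiber* consists of the points that agree with the values read so far. Before round $r$, at most $r$ unread coordinates are active at each point of the fiber.

Say that a set of $r$ unread coordinates *occurs* if all of them are active at some point of the fiber. Any two occurring sets intersect. Otherwise, apply Lemma 3 to the restriction of $F$ to the fiber, with $V$ the whole space. It gives two slices that fix disjoint sets of coordinates. These slices meet at a point with $2r$ active unread coordinates, a contradiction.

Read the lexicographically first occurring set, if there is one. At most $r-1$ unread coordinates are then active at any point of the new fiber. After the last round, $F$ is constant on the fiber, and we output its value with the unread coordinates set to zero.

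The tree reads at most $s+(s-1)+\dots+1$ coordinates. Its rules are Borel, because occurrence is an open condition on the values already read. ∎

**Lemma 5.** *Suppose $f,g$ are computed by decision trees of depth $D$, and $Q_T\le\kappa P_T$ for all $|T|\le2D$. Then $\mathbb E_Q\psi(f,g)\le\kappa\,\mathbb E_P\psi(f,g)$ for every Borel $\psi\ge0$.*

*Proof.* Run both trees, and let $R(x)$ be the set of coordinates read. Any point that agrees with $x$ on $R(x)$ produces the same run. Hence
$$w_T(x)=\psi(f(x),g(x))\,\mathbf 1\{R(x)=T\}$$
is a nonnegative function of $x_T$ alone. Sum the inequalities $\mathbb E_Qw_T\le\kappa\,\mathbb E_Pw_T$ over $|T|\le2D$. ∎

*Proof of Theorem 2.* (a) Put $F=f-g$ and $V=\{v:\|v\|>\max_{\operatorname{supp}P}\|F\|\}$. If $F^{-1}(V)$ is nonempty, Lemma 3 shows that it contains a slice $\{x_S=a_S\}$ with $|S|\le2s$. The compact set $\operatorname{supp}P$ projects onto $\operatorname{supp}P_S=[0,1]^S$, so it meets this slice. This contradicts the definition of $V$.

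(b) Combine Lemmas 4 and 5.

(c) Let $u=\psi(f,g)$, with $\psi$ Borel and valued in $[0,1]$. By (2), $u=\sum_{|T|\le2s}u_T$. By Lemma 4, $u$ has a tree of depth $s(s+1)$.

Fix $x$. Across the inputs $x^U$, each coordinate takes at most two values. So the tree reads fewer than $2^{s(s+1)}$ distinct coordinates over all these inputs. If $T$ contains any other coordinate, then $u_T(x_T)=0$. Also $|u_T|\le2^{2s}$. Therefore $\sum_{|T|\le2s}|u_T(x_T)|\le C_s$ for every $x$, and
$$|\mathbb E_Qu-\mathbb E_Pu|\le\eta\sum_{|T|\le2s}\mathbb E_P|u_T|\le C_s\eta.\qquad∎$$

## C Proof of Theorem 3

### C.1 Parts (a) and (c)

For (a), take $p=2s$ and
$$f(x)=\cos\big(2\pi(x_1+\dots+x_s)\big),\qquad g(x)=\cos\big(2\pi(x_{s+1}+\dots+x_{2s})\big).$$
Draw $x_1,\dots,x_{2s-1}$ independently and uniformly. Under $P$, choose $x_{2s}$ so that the two sums agree modulo $1$. Under $Q$, make them differ by $1/2$. In both cases, any $2s-1$ coordinates are independent and uniform. We have $f=g$ under $P$ and $f=-g$ under $Q$, so $\mathbb E_Q(f-g)^2=2$.

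For (c), take $p=2m$ and
$$f(x)=\max_{w\in\{0,1\}^m\text{ of even parity}}\ \min_{i\le m}\ x_{i+mw_i}.$$
This function is Lipschitz and piecewise linear. At every point it equals one of the coordinates, so it is locally factored with one parent. At $x=(\mathbf 1-v,v)$ with $v\in\{0,1\}^m$, it indicates whether $v$ has even parity. Let $v$ be uniform of even parity under $P$ and of odd parity under $Q$. All marginals of order below $m$ agree. ∎

### C.2 Part (b): The Mechanism

Set $N=2\lfloor s/14\rfloor$. The $p=N^2$ variables are the cells of an $N\times N$ array, with columns indexed by $\mathbb Z_N$. Each cell holds a symbol from a finite alphabet $\Sigma$. A symbol has three parts: a *mark* bit, a *flag* bit, and a *share* in $\mathbb Z_N^N$.

The shares in row $i$ sum to a vector in $\mathbb Z_N^N$. Its $j$-th entry names the cell of row $j$ to which row $i$ *points*.

**The race.** This step is a form of Pabbaraju's construction [14]. Given orderings $\rho_1,\dots,\rho_N$ of the columns, let $\ell_j(S)$ be the position in $\rho_j$ of the first member of $S$, with $\ell_j(\emptyset)=\infty$. There are orderings such that
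$$\sum_{j=1}^N\ell_j(S)\le5N\qquad\text{whenever }|S|\ge N/2.\tag{3}$$
To see this, choose them independently and uniformly. For fixed $S$, the sum is stochastically dominated by the number of fair coin tosses needed for $N$ heads. By Hoeffding's inequality, it exceeds $5N$ with probability at most $e^{-0.9N}<2^{-N}$. A union bound proves (3).

Let $S_i$ be the set of flagged columns in row $i$. Row $i$ *wins* if $|S_i|\ge N/2$ and $\ell_j(S_i)<\ell_i(S_j)$ for all $j\ne i$. At most one row wins. A win is verified by reading row $i$ and, in each other row $j$, the first $\ell_j(S_i)$ cells in the order $\rho_i$. By (3), this takes at most $6N$ cells.

**Accepted arrays.** We accept an array if it has one of two types for some *leader* row $i$.

- **Type A.** Row $i$ has no mark, and it points to a marked cell in every other row.
- **Type B.** Row $i$ wins, and it points to a marked cell in every row.

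Type A arrays have exactly one unmarked row, and type B arrays have none. So the type and leader are unique. Acceptance is verified by reading at most $7N\le s$ cells, which are determined by the type and the leader's row. Any array that agrees on those cells has the same type, leader and verifying cells. The accepted arrays are therefore partitioned into subcubes $\{x:x_S=z\}$ with $|S|\le s$.

**Smoothing.** Identify $\Sigma$ with distinct points of $(0,1)$. Choose $C^\infty$ bumps $b_\sigma$ with pairwise disjoint supports and $b_\sigma(\sigma)=1$. Summing over the subcubes, define
$$f(x)=\sum_{(S,z)}\ \prod_{e\in S}b_{z_e}(x_e).$$
Two disjoint subcubes prescribe different symbols in some cell, so the summands have disjoint supports. Thus $f$ is smooth and locally factored with $s$ parents. On $\Sigma^p$, it is the indicator of acceptance.

### C.3 Part (b): The Distributions

Under $Q$, there are no flags, each row has one uniformly placed mark, and all shares are uniform. These choices are independent. No such array is accepted.

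Under each of $P_A$ and $P_B$, first choose a leader $i$ uniformly and place marks as under $Q$.

- Under $P_A$, erase the mark in row $i$ and place no flags.
- Under $P_B$, each row independently receives, with probability $1/2$, a second mark in a uniformly chosen other cell. Flag a uniformly chosen half of row $i$, and nothing else.

In both cases, draw the shares uniformly, conditional on row $i$ pointing to the first mark of each row (and to column $0$ of an unmarked row). All resulting arrays are accepted.

Put $\alpha=(1-1/\kappa)/2$ and $c=\alpha/6$, and let
$$P=(1-\alpha)P_A+\alpha P_B.$$

Fix a set $T$ of at most $cN^2$ cells, and a pattern $z$ on $T$ with $Q(z)>0$. Here $Q(z)$ means $Q(x_T=z)$. Let $t_j$ be the number of cells of $T$ in row $j$, and let $m$ be the number of marks in $z$. The pattern has no flags and at most one mark per row. A row with no visible mark has $t_j<N$.

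If the leader has $t_i<N$, the visible shares are uniform and independent of the marks and flags, as they are under $Q$. They therefore cancel in the likelihood ratios below.

**Case $m\le\alpha N$.** Suppose the leader is one of the $N-m$ rows with no visible mark. Erasing its mark can only increase the probability of $z$. Hence $P_A(z)\ge(1-\alpha)Q(z)$, and
$$P(z)\ge(1-\alpha)^2Q(z)\ge Q(z)/\kappa.$$

**Case $m>\alpha N$.** We compare the marks under $P_B$ and $Q$ row by row. For a row with no visible mark, the likelihood ratio is
$$1-\frac{t_j}{2(N-1)}\ \ge\ 1-\frac{2t_j}{3N}\qquad(N\ge4).$$
For a row with a visible mark, it is
$$\frac12+\frac{N-t_j}{N-1}\ \ge\ \frac32\left(1-\frac{2t_j}{3N}\right).$$
By convexity, $1-2u/3\ge3^{-u}$ on $[0,1]$. So the product of these ratios is at least $(3/2)^m3^{-cN}$.

Some row $i$ has $t_i\le cN\le N/4$, and it is the leader with probability $1/N$. Its flags then avoid $T$ with probability
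$$\prod_{r=0}^{t_i-1}\frac{N/2-r}{N-r}\ge3^{-cN}.$$
Since $m>6cN$, we obtain
$$\frac{P_B(z)}{Q(z)}\ge\frac1N\left(\frac32\right)^{6cN}9^{-cN}=\frac1N\left(\frac{81}{64}\right)^{cN}.$$
For large $N$, this is at least $1/\alpha$, so $P(z)\ge Q(z)$.

In both cases $Q(z)\le\kappa P(z)$. Finally, $cN^2\ge(1-1/\kappa)(s/7-2)^2/12$, which exceeds $(1-1/\kappa)s^2/600$ for large $s$. ∎

## D Proof of Theorem 4

The case $\eta=0$ follows from Theorem 2(b). For $\eta>0$, define $\eta_s=\eta$ and $\eta_{r-1}=7\sqrt{\eta_r}$. Then
$$\eta_0=49(\eta/49)^{2^{-s}}\le49\,\eta^{2^{-s}}.$$
The theorem is trivial if $\eta_0>2$. We may therefore assume $\eta_0\le2$, which gives $\eta_r\le4/49$ for all $r\ge1$.

We repeat the rounds of Lemma 4. The invariant before round $r$ is that the vector of unread partial derivatives has $\mathrm{tail}_r\le\eta_r$ throughout the fiber. Put $\tau=6\sqrt{\eta_r}$ and $h=\tau/4$, so that $\eta_r<h<1/2$. Call a set $S$ of $r$ unread coordinates *heavy* if, at some point $a$ of the fiber, $|\partial_if(a)|>\tau$ for all $i\in S$.

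**Claim.** *These derivatives exceed $\tau/2$ in absolute value on the whole slice $\{x_S=a_S\}$ of the fiber.*

Suppose not. Follow a segment in the slice from $a$ to the first point $a'$ at which $|\partial_if(a')|=\tau/2$ for some $i\in S$. Translate $[a,a']$ by $he_i$ or $-he_i$, whichever stays in the box.

On both segments, every derivative indexed by $S$ has absolute value at least $\tau/4>\eta_r$. By the invariant, these are the $r$ largest unread derivatives, and the others sum in absolute value to at most $\eta_r$. So $f$ changes by at most $\eta_r$ along each segment. A difference quotient with step $h$ is within $h/2$ of the derivative. Therefore
$$|\partial_if(a)-\partial_if(a')|\le\frac{2\eta_r}h+h=\frac{17}{36}\tau<\frac\tau2,$$
which is a contradiction. This proves the claim.

Two disjoint heavy sets would now give a point with $2r$ unread derivatives larger than $\eta_r$, contrary to the invariant. Thus any two heavy sets intersect. Read the first heavy set, if there is one. Afterwards, fewer than $r$ unread derivatives exceed $\tau$ at any point of the fiber. Hence $\mathrm{tail}_{r-1}\le\eta_r+\tau\le\eta_{r-1}$.

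After the last round, the unread gradient has $\ell_1$ norm at most $\eta_0$. So $f$ is uniformly within $\eta_0$ of a tree $\tilde f$ of depth $s(s+1)/2$. The same argument gives a tree $\tilde g$ for $g$. By Lemma 5,
$$\|f-g\|_{L^2(Q)}\le\sqrt\kappa\,\|\tilde f-\tilde g\|_{L^2(P)}+2\eta_0\le\sqrt\kappa\left(\|f-g\|_{L^2(P)}+4\eta_0\right).\qquad∎$$

## E Proof of Theorem 5

**Approximation.** Round each coordinate to the left endpoint of its interval. This changes $f_j$ by at most $s/q$, since $\|\nabla f_j\|_1\le s$. Apply the tree from Lemma 4 to the rounded input, and round its output. We obtain $\tilde f_j\in\mathcal T$ with $\|\tilde f_j-f_j\|_\infty\le b$. Counting node and leaf labels gives $\log|\mathcal T|=O_s(q^D\log(pq))$.

**Estimation.** For $g\in\mathcal T$, let $Z=(g-Y_j)^2-(f_j-Y_j)^2$. Then $\mathbb EZ=\|g-f_j\|_{L^2(P)}^2$, $|Z|\le12$, and $\mathbb EZ^2\le36\,\mathbb EZ$. For the stated $n$, Bernstein's inequality and a union bound show that, with probability at least $1-\delta$,
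$$|\widehat{\mathbb E}Z-\mathbb EZ|\le\tfrac12\mathbb EZ+\varepsilon^2\qquad\text{for all }j\text{ and }g.$$
On this event, the training error of $\tilde f_j$ exceeds the minimum by at most $\frac32b^2+2\varepsilon^2\le2b^2$. So $\tilde f_j$ is kept. Every kept tree $g$ satisfies
$$\tfrac12\|g-f_j\|_{L^2(P)}^2-\varepsilon^2\le\tfrac32b^2+\varepsilon^2+2b^2,$$
and hence $\|g-f_j\|_{L^2(P)}\le3b$. Lemmas 4 and 5 then give $\|g-f_j\|_{L^2(d^\pi)}\le3b\sqrt{\kappa(\pi)}$ for every $\pi$.

**Planning.** Let $J_g$ denote value in the model $g=(g_1,\dots,g_k)$. The simulation lemma [2] bounds $|J(\pi)-J_g(\pi)|$ by $(1-\gamma)^{-2}$ times the expected total variation between the two transition distributions under $d^\pi$. Put $L=\lambda\sqrt k/(1-\gamma)^2$. For every kept model $g$ and every policy $\pi$,
$$|J(\pi)-J_g(\pi)|\le3Lb\sqrt{\kappa(\pi)},\qquad|J(\pi)-J_{\tilde f}(\pi)|\le Lb.$$
Taking minima over kept models,
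$$J(\hat\pi)+Lb\ \ge\ J_{\tilde f}(\hat\pi)\ \ge\ \min_gJ_g(\hat\pi)\ \ge\ \min_gJ_g(\pi)\ \ge\ J(\pi)-3Lb\sqrt{\kappa(\pi)}.$$
Since $\kappa(\pi)\ge1$ and $b=(s+1)\varepsilon$, the theorem follows. ∎
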